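\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathtools}
\usepackage[noadjust]{cite}

\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE \bf
A Short Proof of the Navigation Theorem for\\ Mode Switching Multi-Agent Coordination
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the navigation theorem behind the mode switching coordination scheme of Verginis and Dimarogonas. The theorem concerns spherical agents with $2$nd order dynamics, constant inertia, and uncertain forces that are bounded linearly in the velocity. The agents start from a collision-free and connected configuration at which the adaptive control law of the scheme is defined, and exactly one of them is active. That agent then covers its goal point in finite time, while collisions are avoided, the initial edges are kept, and the closed loop signals stay bounded. We retain the original energy estimate and replace the entire convergence analysis by one inequality for the total momentum of the team. No invariance principle, equilibrium analysis, or incidence matrix is needed, and the same proof allows the uncertain forces to depend on time.
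\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Multi-agent planning under temporal logic tasks relies on continuous controllers that can execute the steps of a discrete plan (see, e.g., \cite{guo2016,verginis2018}). In a mode switching scheme, an \textit{active} agent is attracted to its next goal, while the \textit{passive} agents only help to maintain the constraints of the team. The correctness of such a scheme rests on a navigation theorem, which must exclude that the constraints hold the active agent away from its goal forever.

Results of this kind are commonly obtained by studying the equilibria of the closed loop. Guo, Tumova, and Dimarogonas \cite{guo2016} treat single-integrator point agents through LaSalle's invariance principle and an analysis of the critical points of a potential field. Verginis and Dimarogonas \cite[Theorem~1]{verginis2018} treat spherical agents with uncertain $2$nd order dynamics, under both collision and connectivity constraints. They derive an energy estimate, invoke LaSalle's principle, identify the largest invariant set, and extract the position of the active agent from the equilibrium equations by means of two incidence matrices. Their later works concern different controllers. In \cite{verginis2019}, a property of the incidence matrix is combined with discontinuous adaptive laws for Lagrangian agents, and in \cite{verginis2020}, navigation among obstacles is analyzed through LaSalle's principle, Barbalat's lemma, and linearization.

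In this paper, we prove \cite[Theorem~1]{verginis2018}, for the same controller and arbitrary positive gains, without considering equilibria or limit sets. The inter-agent forces cancel in pairs, so the total momentum $P$ of the team is driven only by the position error $e$ of the active agent and by forces of the order of the velocities. The energy estimate makes the velocities square integrable. One differentiation of $e^\top P$ then shows that $e$ is square integrable as well, and so the active agent cannot stay away from its goal.

The ingredients have known sources. The energy function and its estimate are those of \cite{verginis2018}, and we rederive them in full. The cancellation of the inter-agent forces is used at equilibria in \cite{guo2016,verginis2018}, and along trajectories in the center-of-mass analysis of flocks \cite{olfati2006,su2009}. Position--momentum cross terms are a classical device, often attributed to Chetaev, for building strict Lyapunov functions of mechanical systems; see Koditschek \cite{koditschek1988}. Our contribution is to pair the error of \textit{one} agent with the momentum of \textit{all} agents, which removes the barrier terms from the convergence proof.

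Section \ref{sec:prelim} fixes the notation and the notion of solution, and Section \ref{sec:problem} recalls the model. The control law, the theorem, and its proof are in Section \ref{sec:main}. An example follows in Section \ref{sec:example}, and closing comments in Section \ref{sec:conclusion}.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm and $\nabla_{x_i}$ for the gradient with respect to $x_i$. The symbols $x$, $v$, $\hat a$, $u$ stand for the stacked vectors of the agents' variables $x_i$, $v_i$, $\hat a_i$, $u_i$. Arguments of functions are dropped when they are clear.

\subsection{Solutions of Differential Equations}\label{subsec:ode}
A \textit{solution} of $\dot z=F(t,z)$ in an open set $\mathcal{Z}$ is a locally absolutely continuous function that satisfies the equation for almost all $t$. Relations involving time derivatives are meant in this sense. A solution is \textit{maximal} if it cannot be prolonged forward in time.

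Suppose that a local solution starts from every time and state, and that $F$ is bounded on compact subsets of $\mathcal{Z}$, uniformly in $t$. Then a maximal solution that stays in a compact subset of $\mathcal{Z}$ exists for all future times. Indeed, it is Lipschitz, so at a finite end time it would have a limit in $\mathcal{Z}$, from which it could be prolonged.

\section{Problem Formulation}\label{sec:problem}

We use the model of \cite{verginis2018}. Agent $i\in\mathcal{N}\coloneqq\{1,\dots,N\}$, $N>1$, occupies the open ball $\mathcal{A}_i(x_i)\subset\mathbb{R}^n$ with center $x_i$ and radius $r_i>0$, and obeys
\begin{subequations}\label{eq:dynamics}
\begin{align}
&\dot x_i=v_i,\\
&B_i\dot v_i+f_i(t,x_i,v_i)+g_i=u_i.
\end{align}
\end{subequations}
Here $B_i$ is a constant inertia matrix (symmetric and positive definite), $g_i$ is the gravity vector, $u_i$ is the input, and $f_i$ is an uncertain force. The setting of \cite{verginis2018} is the case where $f_i$ does not depend on $t$.

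\begin{assumption}\label{ass:f}
For each $i\in\mathcal{N}$, there are an unknown constant $a_i>0$ and a known continuous function $\bar f_i:\mathbb{R}^n\to[0,\infty)$ with $\|f_i(t,x_i,v_i)\|\le a_i\bar f_i(x_i)\|v_i\|$ for all $t,x_i,v_i$.
\end{assumption}

Let $\bar{\mathcal{E}}$ be the set of all pairs $m=(m_1,m_2)$ of agents with $m_1<m_2$. Agent $i$ has sensing radius $d_{\text{con},i}$, so the pair $m$ has range $d_m\coloneqq\min\{d_{\text{con},m_1},d_{\text{con},m_2}\}$. Its collision and connectivity margins are
\begin{align*}
\iota_m(x)&\coloneqq\|x_{m_1}-x_{m_2}\|^2-(r_{m_1}+r_{m_2})^2,\\
\eta_m(x)&\coloneqq d_m^2-\|x_{m_1}-x_{m_2}\|^2 .
\end{align*}
Let $\mathcal{E}_0\subseteq\bar{\mathcal{E}}$ be the set of edges to be maintained. In \cite{verginis2018}, it consists of all pairs that are within range at the initial time $t_0$. In the open set
\begin{equation*}
\Omega\coloneqq\{x:\iota_m>0,\ \forall m\in\bar{\mathcal{E}},\ \ \eta_m>0,\ \forall m\in\mathcal{E}_0\},
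\end{equation*}
the balls are pairwise disjoint and the edges of $\mathcal{E}_0$ are within range.

\begin{assumption}\label{ass:init}
The graph $(\mathcal{N},\mathcal{E}_0)$ is connected, and $x(t_0)\in\Omega$.
\end{assumption}

This is the collision-free and connected initial configuration of \cite{verginis2018}. The strictness of the inequalities is implicit there: if a margin is zero, the control law divides by zero, and the Lyapunov function, which that proof takes to be finite at $t_0$, is undefined.

\begin{problem}\label{prob}
Under Assumptions \ref{ass:f} and \ref{ass:init}, given an agent $j$ and a goal $c_j\in\mathbb{R}^n$, show that the protocol of \cite{verginis2018} with $j$ as the only active agent achieves $c_j\in\mathcal{A}_j(x_j)$ in finite time, while keeping $x$ in $\Omega$ and all signals bounded.
\end{problem}

\section{Main Results}\label{sec:main}

We first recall the continuous protocol and solve Problem \ref{prob}. We then note how the result applies across mode switches.

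\subsection{Continuous Control Design}\label{subsec:control}

The protocol is built from functions $\beta_{\text{col},m}$ and $\beta_{\text{con},m}$ that are continuously differentiable on $[0,\infty)$, zero at $0$, and positive elsewhere. The piecewise polynomials chosen in \cite{verginis2018} have these properties, and we need no others. For gains $\mu_{\text{col},m},\mu_{\text{con},m}>0$, define on $\Omega$ the barrier potential
\begin{equation*}
U(x)\coloneqq\sum_{m\in\bar{\mathcal{E}}}\frac{\mu_{\text{col},m}}{\beta_{\text{col},m}(\iota_m)}
+\sum_{m\in\mathcal{E}_0}\frac{\mu_{\text{con},m}}{\beta_{\text{con},m}(\eta_m)} .
\end{equation*}
Each term depends only on a difference $x_{m_1}-x_{m_2}$. Its gradients with respect to $x_{m_1}$ and $x_{m_2}$ are therefore opposite, and
\begin{equation}\label{eq:cancel}
\sum_{i\in\mathcal{N}}\nabla_{x_i}U=0 .
\end{equation}
For a goal $c_i\in\mathbb{R}^n$, a mode $\mathsf{md}_i\in\{0,1\}$, and gains $\mu_{c,i},\mu_i,\mu_{a,i}>0$, the control and adaptation laws of agent $i$ are
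\begin{subequations}\label{eq:control}
\begin{align}
u_i&=-\nabla_{x_i}U-\mathsf{md}_i\,\mu_{c,i}(x_i-c_i)+g_i\notag\\
&\quad-\big(\hat a_i\bar f_i(x_i)+\mu_i\big)v_i,\\
\dot{\hat a}_i&=\mu_{a,i}\bar f_i(x_i)\|v_i\|^2 .
\end{align}
\end{subequations}
These are equations (3) and (4) of \cite{verginis2018}, where $-\nabla_{x_i}U$ is expanded edge by edge with the chain rule.

The closed loop has state $(x,v,\hat a)\in\mathcal{Z}\coloneqq\Omega\times\mathbb{R}^{Nn}\times\mathbb{R}^N$. As is tacitly done in \cite{verginis2018}, we regard the existence of local solutions as part of the model. By Peano's theorem, it is automatic when the $f_i$ are continuous. Uniqueness is not required.

\begin{theorem}\label{thm}
Let Assumptions \ref{ass:f} and \ref{ass:init} hold, and apply \eqref{eq:control} to \eqref{eq:dynamics} with $\mathsf{md}_j=1$ for one $j\in\mathcal{N}$ and $\mathsf{md}_i=0$ for $i\ne j$. Then, for any $v(t_0)$ and $\hat a(t_0)$, every maximal solution is defined on $[t_0,\infty)$ and has the following properties.
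\begin{itemize}
\item[(i)] For all $t\ge t_0$, $x(t)\in\Omega$. Hence no two agents collide and no edge of $\mathcal{E}_0$ is lost.
\item[(ii)] The signals $x,v,\hat a,u,\dot v,\dot{\hat a}$ are bounded.
\item[(iii)] There is a finite $t_f$ with $c_j\in\mathcal{A}_j(x_j(t_f))$. Moreover, $x_j(t)\to c_j$ as $t\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
Put $e\coloneqq x_j-c_j$, $k\coloneqq\mu_{c,j}$, $\mu\coloneqq\min_i\mu_i$, and $w_i\coloneqq f_i+(\hat a_i\bar f_i+\mu_i)v_i$. The closed loop satisfies
\begin{equation}\label{eq:closed}
B_i\dot v_i=-\nabla_{x_i}U-\mathsf{md}_i\,ke-w_i .
\end{equation}

\textit{Energy.} Let
\begin{equation*}
V\coloneqq U+\frac k2\|e\|^2+\frac12\sum_{i\in\mathcal{N}}\Big(v_i^\top B_iv_i+\frac{(\hat a_i-a_i)^2}{\mu_{a,i}}\Big).
\end{equation*}
By \eqref{eq:closed}, the adaptation law, and Assumption \ref{ass:f},
\begin{align}
\dot V&=\sum_{i\in\mathcal{N}}\big((\hat a_i-a_i)\bar f_i\|v_i\|^2-v_i^\top w_i\big)\notag\\
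&=-\sum_{i\in\mathcal{N}}\big(\mu_i\|v_i\|^2+a_i\bar f_i\|v_i\|^2+v_i^\top f_i\big)\notag\\
&\le-\mu\|v\|^2. \label{eq:energy}
\end{align}
All terms of $V$ are nonnegative, so none of them ever exceeds $V(t_0)$. Thus $e$, $v$, $\hat a$ are bounded and, since each $\beta$ tends to $0$ at $0$, the margins that define $\Omega$ stay above a positive constant. Every agent is joined to $j$ by a path in $\mathcal{E}_0$, whose edges are within range, so $x$ is bounded too. The state therefore stays in a compact subset of $\mathcal{Z}$. On any such set, $u$, $\dot v$, $\dot{\hat a}$ are bounded, by continuity and Assumption \ref{ass:f}. By Section \ref{subsec:ode}, the solution exists on $[t_0,\infty)$, and (i) and (ii) hold. Integrating \eqref{eq:energy} also gives
\begin{equation}\label{eq:L2}
\int_{t_0}^\infty\|v\|^2\,dt\le V(t_0)/\mu .
\end{equation}

\textit{Momentum.} Let $P\coloneqq\sum_iB_iv_i$ and $W\coloneqq\sum_iw_i$. By Assumption \ref{ass:f} and the boundedness of $x$ and $\hat a$, there is a constant $C$ with $\|P\|,\|W\|\le C\|v\|$. Summing \eqref{eq:closed} over the agents and using \eqref{eq:cancel} gives $\dot P=-ke-W$. Since $-e^\top W\le\frac k2\|e\|^2+\frac1{2k}\|W\|^2$, we get
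\begin{align}
\frac{d}{dt}\big(e^\top P\big)&=-k\|e\|^2+v_j^\top P-e^\top W\notag\\
&\le-\frac k2\|e\|^2+\Big(C+\frac{C^2}{2k}\Big)\|v\|^2. \label{eq:momentum}
\end{align}
As $e^\top P$ is bounded, integrating \eqref{eq:momentum} and using \eqref{eq:L2} yields $\int_{t_0}^\infty\|e\|^2dt<\infty$. Hence $\|e(t_f)\|<r_j$ for some finite $t_f$, that is, $c_j\in\mathcal{A}_j(x_j(t_f))$.

Finally, $|\frac{d}{dt}\|e\|^2|\le\|e\|^2+\|v\|^2$ is integrable. So $\|e\|^2$ has a limit, which is zero because $\|e\|^2$ is integrable.
\end{proof}

\begin{remark}
Inequality \eqref{eq:momentum} replaces everything that follows the boundedness argument in \cite{verginis2018}: the invariance principle, the description of the invariant set, and the solution of the equilibrium equations. It amounts to multiplying the equation of every agent by the \textit{same} vector $e$. This corresponds to a rigid translation of the team, along which the barrier forces do no work. A cross term of the usual form $\sum_i(x_i-x_i^\star)^\top B_iv_i$ would instead require target positions $x_i^\star$ for the passive agents, and would leave the barrier forces to be estimated.
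\end{remark}

\subsection{Hybrid Control Strategy}\label{subsec:hybrid}

The hybrid layer of \cite{verginis2018} activates the agents one at a time and switches when the active agent covers its current goal. Keep $\mathcal{E}_0$ fixed. The set $\Omega$ does not depend on the modes or the goals, and Theorem \ref{thm} places no condition on the initial velocities or estimates. By (i), its hypotheses hold again at each switching instant. By induction, every step of any prescribed sequence of agent--goal pairs is completed in finite time, without a collision or the loss of an edge. As in \cite[Theorem~1]{verginis2018}, the bounds in (ii) refer to one fixed choice of modes and goal.

\section{ILLUSTRATIVE EXAMPLE}\label{sec:example}

We check the hypotheses for the scenario simulated in \cite[Section~V]{verginis2018}. It has five agents in $\mathbb{R}^3$, with $r_i=1$, $d_{\text{con},i}=4$, inertia matrices that are positive multiples of the identity, and initial positions $(0,0,0)$, $(-2.1,-2.3,2)$, $(1.3,1.3,1.5)$, $(-2,3.25,2.2)$, $(2,2.4,-0.15)$. The pairs $(1,2)$, $(1,3)$, $(1,5)$, $(3,4)$, $(3,5)$ form a connected graph. Their squared distances are $13.7$, $5.63$, $9.7825$, $15.1825$, $4.4225$, all strictly between $4$ and $16$, and the other squared distances exceed $16$. Thus Assumption \ref{ass:init} holds.

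The uncertain forces have the form $f_i=\alpha_i\|x_i\|\sin(\omega_it+\varphi_i)v_i$, with constants $\alpha_i,\omega_i,\varphi_i$. They depend on time, so LaSalle's principle for autonomous systems does not directly apply to this scenario. However, Assumption \ref{ass:f} holds with $\bar f_i(x_i)=\|x_i\|$ and any $a_i>|\alpha_i|$, so Theorem \ref{thm} covers each of the simulated navigation phases.

\section{CONCLUSIONS AND FUTURE WORKS}\label{sec:conclusion}

We proved the navigation theorem of \cite{verginis2018} by integrating two differential inequalities. The energy inequality gives safety and boundedness, and the momentum inequality gives the arrival of the single active agent. The second one depends on the translation invariance of the barrier potential. Fixed obstacles destroy this invariance, and treating them would require a further argument.

\begin{thebibliography}{9}

\bibitem{guo2016}
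M.~Guo, J.~Tumova, and D.~V. Dimarogonas, ``Communication-free multi-agent control under local temporal tasks and relative-distance constraints,'' \emph{IEEE Transactions on Automatic Control}, vol.~61, no.~12, 2016. See also arXiv:1410.8673.

\bibitem{verginis2018}
C.~K. Verginis and D.~V. Dimarogonas, ``Mode switching decentralized multi-agent coordination under local temporal logic tasks,'' arXiv:1803.08288, 2018.

\bibitem{verginis2019}
C.~K. Verginis and D.~V. Dimarogonas, ``Adaptive leader-follower coordination of Lagrangian multi-agent systems under transient constraints,'' in \emph{IEEE Conference on Decision and Control}, 2019.

\bibitem{verginis2020}
C.~K. Verginis and D.~V. Dimarogonas, ``Adaptive robot navigation with collision avoidance subject to 2nd-order uncertain dynamics,'' arXiv:2005.12599, 2020.

\bibitem{olfati2006}
R.~Olfati-Saber, ``Flocking for multi-agent dynamic systems: Algorithms and theory,'' \emph{IEEE Transactions on Automatic Control}, vol.~51, no.~3, pp.~401--420, 2006.

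\bibitem{su2009}
H.~Su, X.~Wang, and Z.~Lin, ``Flocking of multi-agents with a virtual leader,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~2, pp.~293--307, 2009.

\bibitem{koditschek1988}
D.~E. Koditschek, ``Strict global Lyapunov functions for mechanical systems,'' in \emph{American Control Conference}, pp.~1770--1775, 1988.

\end{thebibliography}

\end{document}
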